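# A short proof of the relation between upper semi-continuity and the $R_0$-condition in the extended homogeneous complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu proved that the $R_0$-condition implies the upper semi-continuity of the solution map to the extended homogeneous complementarity problem, and that the converse holds at any right-hand side with a bounded solution set. We give a short, self-contained proof. It uses one scaling identity and the fact that a compact set has positive distance from a closed set disjoint from it. When at least one complementarity constraint is present, the same proof gives the converse at the right-hand side $(1,\dots,1)$ with no boundedness assumption.

**AMS subject classifications:** 90C33

**Key words:** extended complementarity problem, homogenization, solution map, upper semi-continuity, $R_0$-condition

## 1. Introduction

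The stability of a complementarity problem is closely tied to the $R_0$-condition, which requires that the problem with zero right-hand side have only the zero solution. For the classical linear complementarity problem, Jansen and Tijs [9] showed that this condition makes the solution map upper semi-continuous at every right-hand side, and Oettli and Yen [10] proved the converse. Fang and Huang [3, 4, 5] treated horizontal, vertical and mixed problems. Hu [8] considered a homogeneous generalization of the extended linear complementarity problem of De Schutter and De Moor [2], in which each component has its own degree. The main result [8, Theorem 1] is stated as Theorem 1 below. Related results were later obtained by Chi, Gowda and Tao [1] for weighted horizontal problems, and by Hieu [6, 7] for tensor complementarity problems and polynomial variational inequalities.

In [1, 6, 7, 8], upper semi-continuity is derived from two limiting arguments. One excludes unbounded sequences of perturbed solutions by normalizing them, and the other handles bounded sequences through the closedness of the graph. The aim of this paper is to replace both by a single estimate on a compact hemisphere. For the converse we keep the perturbation idea of [8], in a form that is checked by the same identity. It then takes only a few lines to show that the $R_0$-condition is equivalent to upper semi-continuity at all right-hand sides, provided there is at least one complementarity constraint. In [8] this equivalence is obtained through a dimension count, for linear problems and under additional hypotheses.

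## 2. The extended problem and its solution map

Fix positive integers $n,p,m$, nonempty sets $\phi_1,\dots,\phi_m\subset\{1,\dots,p\}$ and degrees $\rho_1,\dots,\rho_p>0$. Vector norms are Euclidean. Put

$$K=\Big\{w\in R^p_+:\ \prod_{i\in\phi_j}w_i=0,\ j=1,\dots,m\Big\},\qquad D_t=\operatorname{diag}(t^{\rho_1},\dots,t^{\rho_p})\quad(t\ge0).$$

The set $K$ is closed and contains $0$, and $D_tK=K$ for $t>0$. The matrix $D_t$ is continuous in $t$, and $D_0=0$.

Let $\mathcal H$ be the space of continuous maps $H:R^n\to R^p$ such that $H(tx)=D_tH(x)$ for all $x\in R^n$ and $t>0$. By continuity, this equation also holds for $t=0$. The norm on $\mathcal H$ is $\|H\|=\max_{\|x\|=1}\|H(x)\|$. For $H\in\mathcal H$ and $b\in R^p$, the extended homogeneous complementarity problem of [8] reads

$$EHCP(H,b)\qquad\text{find } x\in R^n\text{ such that } H(x)-b\in K.$$

**Definition 1.** *We write $\Psi(H,b)$ for the solution set of $EHCP(H,b)$. The map $H$ satisfies the $R_0$-condition if $\Psi(H,0)=\{0\}$.*

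**Definition 2.** *A map $\Gamma$ from a normed space to the subsets of $R^n$ is upper semi-continuous at $a$ if each open set containing $\Gamma(a)$ also contains $\Gamma(a')$ for all $a'$ sufficiently close to $a$. Empty values are allowed.*

**Remark 1.** The set $\Psi(H,0)=H^{-1}(K)$ is a closed cone containing $0$. Hence the $R_0$-condition fails exactly when $H(u)\in K$ for some unit vector $u$.

When all $\rho_i=1$, the space $R^{p\times n}$ with the operator norm is a subspace of $\mathcal H$. The restriction of $\Psi$ to $R^{p\times n}\times R^p$ is denoted by $\Phi$. It is the solution map to the extended linear complementarity problem.

## 3. Main results

Both directions of the main theorem rest on one identity. For $G\in\mathcal H$, $c\in R^p$, $u\in R^n$ and $t>0$, multiplying $G(u/t)-c$ by the invertible matrix $D_t$ gives

$$u/t\in\Psi(G,c)\iff G(u)-D_tc\in K. \tag{1}$$

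The right-hand condition still makes sense at $t=0$, where it says that $u\in\Psi(G,0)$.

**Theorem 1** (Hu [8]). *Let $H\in\mathcal H$.*

*(i) Under the $R_0$-condition on $H$, the map $\Psi$ is upper semi-continuous at $(H,b)$ for every $b\in R^p$.*

*(ii) Suppose that, for some $b\in R^p$, the set $\Psi(H,b)$ is bounded and $\Psi(\cdot,b)$ is upper semi-continuous at $H$. Then $H$ satisfies the $R_0$-condition.*

**Proof.** (i) Let $\Omega\supset\Psi(H,b)$ be open. From the hemisphere

$$\{(u,t)\in R^n\times R:\ \|u\|^2+t^2=1,\ t\ge0\}$$

remove the relatively open set where $t>0$ and $u/t\in\Omega$. The remaining set $C$ is compact. At every point of $C$ we have $H(u)-D_tb\notin K$, by (1) if $t>0$ and by the $R_0$-condition if $t=0$. Since $K$ is closed,

$$\delta=\min_{(u,t)\in C}\operatorname{dist}\big(H(u)-D_tb,\ K\big)>0.$$

Let $G\in\mathcal H$ and $c\in R^p$ satisfy $\|G-H\|+\|c-b\|<\delta$. On $C$ we have $\|u\|\le1$ and $0\le t\le1$. Homogeneity and the bound $\|D_s\|\le1$ for $0\le s\le1$ therefore give

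$$\big\|(G(u)-D_tc)-(H(u)-D_tb)\big\|\le\|G-H\|+\|c-b\|<\delta.$$

Thus $G(u)-D_tc\notin K$ on $C$. Every $x\notin\Omega$ equals $u/t$ for $(u,t)=(x,1)/\|(x,1)\|\in C$, so $x\notin\Psi(G,c)$ by (1). Hence $\Psi(G,c)\subset\Omega$.

(ii) Suppose that $H(u)\in K$ for a unit vector $u$. For $t>0$ put

$$G_t(x)=H(x)+D_{t\|x\|}\,b.$$

Then $G_t\in\mathcal H$, and $\|G_t-H\|=\|D_tb\|\to0$ as $t\to0$. Since $G_t(u)-D_tb=H(u)\in K$, we have $u/t\in\Psi(G_t,b)$ by (1). The upper semi-continuity of $\Psi(\cdot,b)$ at $H$ now shows that

$$\text{every open set containing }\Psi(H,b)\text{ contains }u/t\text{ for all small }t>0. \tag{2}$$

So no open ball contains $\Psi(H,b)$, contrary to its boundedness. □

**Remark 2.** The hemisphere is the classical compactification of $R^n$ by directions, called the cosmic closure by Rockafellar and Wets [11, Section 3A]. Working on it removes the closed graph proposition and both subsequence extractions of [8], as well as the preliminary results in [6, 7] on the openness of the $R_0$-class and on local boundedness. It also gives a formula for an admissible perturbation radius $\delta$.

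The idea of part (ii) is not new. The map $G_t$ is the perturbation in [8, (4)], with $\|x\|$ in place of the modulus of an auxiliary linear functional. Similar perturbations appear in [6, Proposition 5.2] and [7, Theorem 3.2].

The proof of the main theorem is complete, and the rest of the paper records what else it yields. We begin with the linear case [8, Theorem 2], where the perturbation has to be linear too.

**Theorem 2.** *Let $M\in R^{p\times n}$. Both parts of Theorem 1 hold with $M$ and $\Phi$ in place of $H$ and $\Psi$.*

**Proof.** Part (i) follows by restriction. In part (ii), replace $G_t$ by $M_t=M+t\,bu^{T}$. Then $M_t\to M$ as $t\to 0$, and $M_tu-tb=Mu\in K$. So (2) holds for $\Phi(M,b)$, and we conclude as before. □

The next example shows that the boundedness hypothesis may fail for every $b$, and that it cannot simply be deleted.

**Example 1.** Let $n=p=2$, $m=1$, $\phi_1=\{1,2\}$ and $\rho_1=\rho_2=1$. For $H(x)=x$, the set $\Psi(H,b)=b+K$ is unbounded for every $b$. For $H=0$, we have $\Psi(H,0)=R^2$, so $\Psi$ is upper semi-continuous at $(H,0)$ although the $R_0$-condition fails.

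However, (2) was derived without boundedness, and a suitable choice of $b$ makes that hypothesis unnecessary. Let $e=(1,\dots,1)\in R^p$.

**Theorem 3.** *Let $H\in\mathcal H$, with $m\ge1$ and all $\phi_j$ nonempty as in Section 2. The following statements are equivalent:*

*(a) $H$ satisfies the $R_0$-condition;*

*(b) $\Psi$ is upper semi-continuous at $(H,b)$ for every $b\in R^p$;*

*(c) $\Psi(\cdot,e)$ is upper semi-continuous at $H$;*

*(d) $\Psi(H,b)$ is bounded for every $b\in R^p$.*

*The same holds with $M\in R^{p\times n}$ and $\Phi$ in place of $H$ and $\Psi$.*

**Proof.** Theorem 1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

(c) ⇒ (a). If $x\in\Psi(H,e)$, then $H(x)\ge e$, so $\prod_{i\in\phi_1}H_i(x)\ne0$ and $x\notin\Psi(H,0)$. Thus the open set $R^n\setminus\Psi(H,0)$ contains $\Psi(H,e)$. If the cone $\Psi(H,0)$ contained a unit vector $u$, this open set would contain no point $u/t$ with $t>0$. This contradicts (2) for $b=e$.

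(a) ⇒ (d). We have $\Psi(H,0)=\{0\}$, and $\Psi$ is upper semi-continuous at $(H,0)$. So $\Psi(H,D_tb)$ lies in the unit ball for some $t>0$. By (1), $\Psi(H,b)=t^{-1}\Psi(H,D_tb)$ is bounded.

(d) ⇒ (a). The cone $\Psi(H,0)$ is bounded, so it equals $\{0\}$.

For $M$ and $\Phi$, use Theorem 2 and the version of (2) obtained in its proof. □

**Remark 3.** Theorem 3 contains Theorems 4, 5 and 6 of [8]. Theorems 4 and 6 there assume $n\le m$ and a condition on the intersections $\phi_i\cap\phi_j$. These assumptions serve to produce a bounded solution set by the dimension count in [8, Theorem 3]. Taking $b=e$ removes that step and both assumptions. We make no priority claim for this choice of $b$ in the special cases studied in [3, 4, 5, 10], whose full texts we have not consulted.
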